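# Greedy Natural Strategies without Recall in Repeated Keyword Auctions with Public Bids

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated keyword auction, a bidding strategy is *greedy* if it always plays a best response to the previous bids. When all advertisers update at once, balanced bidding is greedy but may cycle. Its convergent variants, including a natural strategy with recall, sometimes forgo the best slot. In this paper, we ask whether convergence requires giving up greed or using recall, and we show that it requires neither.

We consider the generalized second price auction with $m$ slots and $n>m$ bidders. We assume that the last bids are public, that click-through rates and the finitely many possible private valuations are rational, that valuations are distinct, and that the bid increment is suitably fine. We first give a memoryless greedy natural strategy that reaches the exact VCG outcome from every state within $\lceil\log_2(m+1)\rceil+6$ rounds, possibly overbidding on the way. We then give one that never overbids and needs at most $14n$ rounds. Finally, we exhibit an auction and a starting state from which every greedy strategy profile needs more than $\log_2 m-3\log_2\log_2 m-4$ rounds, even with perfect recall and perfect information.

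## 1 Introduction

Search engines sell advertising slots by running the generalized second price auction (GSP) over and over. Its standard analysis singles out an equilibrium whose allocation and payments are those of the Vickrey–Clarke–Groves (VCG) mechanism [7, 13]. Since valuations are private, this prediction calls for a procedure by which the bidders can find the equilibrium.

Cary et al. [4] proposed *greedy* strategies for this purpose: each bidder plays a best response to her rivals' last bids. A whole interval of bids wins the same slot at the same price, so there are many greedy strategies. Balanced bidding (BB) is one of them. Under simultaneous updates it converges for two slots, but it may cycle for three. Restricted balanced bidding (RBB) always converges, but it is not greedy, because a bidder may not aim above her current slot.

Belardinelli et al. [2] expressed these rules as *natural strategies*, that is, as ordered lists of guarded actions. They also introduced balanced bidding with recall (BBR), which follows BB and falls back on RBB when an outcome recurs. BBR thus uses memory to recover some of the utility that RBB forgoes, and it needs guards for every possible outcome to do so. This suggests a trade-off among greed, convergence and recall. We ask whether the trade-off is real:

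*Can a natural strategy be greedy in every round and still converge from every state? If so, does recall make it faster?*

**Contribution.** We work in the finite auction model of [2], extended so that the last bids are public. There are $m$ slots and $n>m$ bidders, the data are rational, valuations are distinct, and the bid increment is suitably fine. We prove three results.

1. The memoryless greedy strategy Merge reaches the VCG outcome from every state within $\lceil\log_2(m+1)\rceil+6$ rounds (Theorem 1). It may bid above the bidder's valuation before it converges.
2. The memoryless greedy strategy Climb never bids above the valuation, and reaches the VCG outcome from every state within $14n$ rounds (Theorem 2).
3. In a suitable auction started from truthful bids, every sequence of simultaneous best responses takes more than $\log_2m-3\log_2\log_2m-4$ rounds to reach the VCG prices (Theorem 3).

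Hence, when overbidding is permitted, the optimal worst-case convergence time of greedy bidding is $\log_2m$ up to an additive $O(\log\log m)$, with or without recall.

### 1.1 Related work

The closest work is that of Cary et al. [4, 5]. Besides the results above, they prove that BB converges with probability one when a single random bidder updates in each round. Their bound for RBB is exponential in $m$ and depends on the valuations and click-through rates. In our results these data affect the required bid increment, but not the number of rounds. Cary et al. also consider bidding at the bottom or at the top of the best-response interval (altruistic and competitor-busting bidding), and both moves occur in our strategies.

Bu et al. [3] study a closely related forward-looking response. Nisan et al. [12] obtain convergence to VCG, together with incentive compatibility, for best-response dynamics in which bidders take turns. We know of no earlier greedy strategy that converges from all states under simultaneous updates for arbitrary $m$, nor of a lower bound that covers all greedy strategies.

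Natural strategies are due to Jamroga et al. [10, 11], and their quantitative version and the logic $\mathrm{NatSL}[\mathcal F]$ to [2]. The role of recall for players who know only their own payoffs was studied by Hart and Mas-Colell [9].

Our strategies use bids to convey valuations. Communication through actions is standard in the study of such dynamics [8]. Small perturbations of actions replace memory in [1], and real bidders have signalled through trailing digits [6]. Climb also borrows the bottom-up order of the generalized English auction [7]. Communication alone does not answer our question: even fully informed bidders must all best-respond in every round, and Theorem 3 applies to them too.

**Outline.** Section 2 fixes the model and Section 3 describes best responses. Sections 4 and 5 present Merge and Climb. Section 6 proves the lower bound, and Section 7 concludes.

## 2 Preliminaries

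### 2.1 Repeated Keyword Auctions

There are $m\ge1$ slots with rational click-through rates $1\ge\theta_1>\dots>\theta_m>0$, and a set $Ag$ of $n>m$ bidders. *Position* $s\le m$ is slot $s$. Position $m+1$ means having no slot, and $\theta_{m+1}=0$. We put
$$\mu=\min_{1\le s\le m}(\theta_s-\theta_{s+1}).$$

Bidder $a$ has a valuation $v_a$ from a finite set of rationals in $(0,1)$. Let $\mathcal V$ be the set of valuation profiles with pairwise distinct entries. Bids lie in $Act=\{0,\iota,2\iota,\dots,1\}$, where $\iota$ is the *increment*.

In each round all bidders bid simultaneously. They are ranked by decreasing bid, with ties broken by a fixed order. The bidder of rank $s\le m$ obtains slot $s$ and pays the next bid $p$ per click, so her utility is $\theta_s(v_a-p)$. The others have utility $0$. We write $b_{(k)}$ for the $k$-th highest bid of a profile $b$.

A state is a pair $(b,v)\in Act^n\times\mathcal V$, where $b$ holds the last bids and $v$ never changes. Bidder $a$ observes $b$ and $v_a$, through weighted propositions $\mathit{bid}=(\mathit{bid}_{a'})_{a'\in Ag}$ and $\mathit{val}_a$.

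**Remark 1.** In [2], bidders see only the allocation and the prices. This hides the top bid, which is what a challenger would pay for slot 1, so it does not always determine the best responses. We therefore make the bids public, as in [4]. Our best responses are exact and take tie-breaking into account.

**VCG outcome.** Given $w\in\mathcal V$, number the bidders so that $w_1>\dots>w_n$. Define the bid profile $E(w)=(e_1,\dots,e_n)$ by $e_j=w_j$ for $j=1$ and for $j>m$, and
$$\theta_{j-1}e_j=(\theta_{j-1}-\theta_j)w_j+\theta_je_{j+1}\qquad(2\le j\le m).\tag{1}$$
Then $e_1>\dots>e_n$, and $e_j<w_j$ for $2\le j\le m$. Equation (1) is the recursion for VCG payments, so $E(w)$ produces the VCG outcome [7, 13]. It can be solved for $w_j$, so $E(w)$ determines $w$.

Fix a *unit* $g=1/N$, with $N\ge3$ an integer, that divides all possible valuations and all entries of all profiles $E(w)$. By (1), there is such an $N$ of polynomial bit length. All these numbers lie in $[g,1-g]$. In Sections 3–5, $\iota$ divides $g$ and $\iota<g$.

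### 2.2 Natural Strategies

A memoryless natural strategy is a list of condition–action pairs, of which the first applicable one is played. Conditions are built from the knowledge operator $K_a$, weighted propositions, and functions from a set $\mathcal F$ [2].

We describe each strategy by a bid function $F_a(b,v_a)$, computable in polynomial time. It stands for the list of pairs
$$\big(K_a(F_a(\mathit{bid},\mathit{val}_a)=x),\ x\big)\qquad(x\in Act),$$
followed by $(\top,0)$. As is done for $\mathrm{argmax}$ and the VCG payments in [2], we include $F_a$ in $\mathcal F$. With this convention the strategy has complexity $O(n|Act|)$.

**Definition 1.** A strategy for $a$ is *greedy* if, whenever the current state is $(b,v)$, its bid maximizes $a$'s utility against $b_{-a}$. It is *conservative* if it never bids more than $v_a$. A strategy profile *converges in $T$ rounds* if, from every state, the outcome is the VCG outcome at all times $t\ge T$.

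These notions can be expressed in $\mathrm{NatSL}[\mathcal F]$. Let $\mathit{br}_a$ test whether its last argument is a best response, and let $\mathit{vcg}$ test the current outcome. A memoryless profile $\sigma$ is greedy and converges in $T$ rounds exactly when the following sentence has value 1 in all states:
$$(Ag,\sigma)\Big(\mathbf G\bigwedge_{a}\mathit{br}_a(\mathit{bid},\mathit{val}_a,\mathbf X\,\mathit{bid}_a)\ \wedge\ \mathbf X^T\mathbf G\,\mathit{vcg}\Big).$$

## 3 Best Responses

Fix a bid profile and a bidder. When discussing a single bidder, we write $v$ for her valuation. Let $q_1\ge\dots\ge q_m$ be the $m$ highest rival bids, and put $q_0=1$ and $q_{m+1}=0$.

The bids that give her position $s$ lie in $[q_s,q_{s-1}]$ and include all bids strictly between these endpoints. Each of them yields utility $\theta_s(v-q_s)$. Let $U$ be her maximum utility. Her *target* is the largest attainable position with utility $U$, and her *window* is the set of bids that give her the target. Every bid in the window is a best response.

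**Lemma 1.** *Let $s$ be the target and let $c=\min(v,q_{s-1})$.*

1. *We have $q_s<v$ and $U\ge\mu(v-q_m-\iota)$.*
2. *If $s\le m$, then $c+\iota\ge q_s+\mu(v-q_s)$. If $s=m+1$, then $c+\iota\ge v$.*

*Proof.* Bidding $0$ either wins a slot for free or gives position $m+1$. So $U\ge0$, and $U>0$ if $s\le m$. Hence $q_s<v$. If $q_m+\iota<v$, the bid $q_m+\iota$ wins a slot at price at most $q_m+\iota$. As $\theta_m\ge\mu$, this proves (1). The case $s=m+1$ of (2) follows, since then $U=0$.

Let $s\le m$ and $x=q_{s-1}+\iota$. If $x\ge v$, then $c+\iota\ge v$ and we are done. Otherwise $s\ge2$, and bidding $x$ wins slot $s-1$ or better at price at most $x$. Thus $\theta_s(v-q_s)\ge\theta_{s-1}(v-x)$, which gives $x-q_s\ge\mu(v-q_s)$. ∎

**Utilities at VCG prices.** For $w\in\mathcal V$, numbered as above, put $\pi_j(s)=\theta_s(w_j-e_{s+1})$ for $s\le m$, and $\pi_j(m+1)=0$. Let $u_j=\pi_j(\min(j,m+1))$. By the definition of $E(w)$,
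$$\pi_j(s-1)-\pi_j(s)=(\theta_{s-1}-\theta_s)(w_j-w_s)\qquad(2\le s\le m+1).\tag{2}$$
Consequently,
$$\pi_j(s)\le u_j\ \text{ for all }s,\qquad\pi_j(s)\le\pi_j(s-1)-\mu g\ \text{ for }s>j.\tag{3}$$
A bidder who deviates from $E(w)$ pays at least $e_{s+1}$ for slot $s$. So $E(w)$ is a Nash equilibrium for the valuations $w$.

**The holding rule.** Both of our strategies begin with the following rule for bidder $a$.

> **Hold.** If $b=E(w)$ for some $w\in\mathcal V$, repeat $b_a$ when $w_a=v_a$. When $w_a\ne v_a$, *object* by bidding $q_s+\iota$, where $s$ is the target.

This rule is greedy and conservative. For a repeated bid, this holds because $E(w)$ is an equilibrium and best responses do not depend on the rivals' valuations. For an objection, $q_s$ and $q_{s-1}$ are distinct multiples of $g$, and $q_s<v_a$.

The profile $E(v)$ is a fixed point of the rule. Any other profile $E(w)$ is followed by one that contains a bid congruent to $\iota$ modulo $g$.

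## 4 Convergence in Logarithmic Time

A window stretches between two neighbouring rival bids. If we mark every second bid level, each bidder can therefore move next to a marked level, and the number of levels is halved. When only the levels $0$ and $1$ remain, the windows are wide enough for the bidders to announce their valuations and then move to $E(v)$. The main complication is a bidder whose window lies inside a cluster of nearly equal bids.

### 4.1 The Strategy Merge

Choose $\kappa\le\mu g$ with $1/\kappa$ a positive integer, and put
$$H=\lceil\log_2(m+1)\rceil+2,\qquad r_h=\frac{\kappa g}{4}\Big(\frac{\mu^2}{8}\Big)^h\quad(0\le h\le H).$$
In this section, $\iota$ divides $\kappa g$ and $\iota\le r_H$.

Call $b_{(1)},\dots,b_{(m+1)}$ the *leading bids*. A profile is

- *0-sparse* if all leading bids are within $r_0$ of $\{0,1\}$;
- *1-sparse* if all leading bids but at most one are within $r_1$ of $\{0,1\}$;
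- *$h$-sparse*, for $2\le h\le H$, if all leading bids are within $r_h$ of $X\cup\{0,1\}$ for some $X\subset(0,1)$ with $|X|\le2^{h-2}$.

Every profile is $H$-sparse. Its *stage* is the least $h$ for which it is $h$-sparse.

A profile of stage $h\ge1$ determines a set $Y$ of *meeting points*. For $h\le2$, let $Y=\{0,1\}$. For $h\ge3$, take the smallest set $X$ produced by covering the leading bids from left to right, and list $X\cup\{0,1\}$ in increasing order. Mark the first point within $r_h$ of $b_{(m)}$, and every second point from it in both directions. Let $Y$ consist of $0$, $1$ and the marked points. Then $Y$ has at most $2^{h-3}$ points in $(0,1)$.

Under Merge, bidder $a$ follows the first applicable rule below.

> 1. **Hold**, as in Section 3.
> 2. **Decode.** If $b=\kappa w$ for some $w\in\mathcal V$, bid $E(w)_a$.
> 3. **Announce.** If $b$ has stage 0, bid $\kappa v_a$.
> 4. **Meet.** Otherwise, bid the point of the window closest to $Y$ (the lowest, in case of a tie).

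### 4.2 Convergence of Merge

**Proposition 1.** *Merge is greedy.*

*Proof.* Only Decode and Announce need an argument. Suppose that $q_1,\dots,q_j\ge1-g$, that $q_{j+1},\dots,q_m\le\mu g$, and that $q_{j+1}<x<q_j$. Then $x$ gives position $j+1$, and all earlier positions have utility at most $0$. If $j=m$, it follows that $x$ is a best response. If $j<m$, then $x$ yields at least $\theta_{j+1}v_a-\mu g\ge\theta_{j+2}v_a$. This is nonnegative and bounds the utility of every later position, so again $x$ is a best response.

This covers Decode, with $j=0$, because all entries of $\kappa w$ are below $\mu g$ and $E(w)_a\ge g$. It covers Announce because $r_0\le\mu g$ and $r_0<\kappa v_a<1-r_0$. ∎

**Proposition 2.** *If $b$ has stage $h\ge1$ and all bidders apply Meet, then the next profile is $(h-1)$-sparse.*

*Proof.* Write $r=r_h$. Call a bidder with target $s$ *squeezed* if $q_{s-1}-q_s\le2r$.

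Consider first a bidder who is not squeezed. Each of $q_s,q_{s-1}$ is $0$, $1$ or a leading bid. We claim that $[q_s-r,\,q_{s-1}+r]$ meets $Y$.

- If $h=1$, one of the two endpoints is within $r$ of $\{0,1\}$.
- If $h\ge2$, the endpoints are within $r$ of two points $x<x'$ of $X\cup\{0,1\}$. For $h=2$, one of these is $0$ or $1$. For $h\ge3$, the interval $[x,x']$ contains a marked point.

So her new bid is within $r+\iota\le r_{h-1}$ of $Y$.

Now consider a squeezed bidder with valuation $v$. By Lemma 1, the targets $1$ and $m+1$ both give $q_{s-1}-q_s\ge g-\iota>2r$. Hence $2\le s\le m$. Lemma 1(2) gives $U\le v-q_s\le3r/\mu$, and Lemma 1(1) then gives $v-q_m\le4r/\mu^2$. Therefore
$$[q_m,q_{s-1}]\subseteq[v-4r/\mu^2,\ v+2r].$$
The interval on the left contains her window and the two leading bids $q_s,q_{s-1}$. It also contains $b_{(m)}$, because $q_m\le b_{(m)}\le q_{m-1}$. All its points are within $r_{h-1}/2$ of $v$.

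- If $h\ge3$, then $b_{(m)}$ is within $r$ of $Y$. So her new bid is within $7r/\mu^2\le r_{h-1}$ of $Y$.
- If $h=2$, at most one bidder is squeezed, since two would have valuations within $r_1<g$ of each other. A 1-sparse profile allows this one exception.
- If $h=1$, nobody is squeezed. Otherwise two leading bids would be within $r_0/2$ of $v\in[g,1-g]$, and so farther than $r_1$ from $\{0,1\}$.

In each case the next profile is $(h-1)$-sparse. ∎

**Theorem 1.** *In the auction of Section 2, suppose that $\iota$ divides $\kappa g$ and $\iota\le r_H$. Then Merge is a profile of memoryless greedy natural strategies that converges in $\lceil\log_2(m+1)\rceil+6$ rounds.*

*Proof.* Call the profiles $E(w)$ and $\kappa w$, for $w\in\mathcal V$, *special*. In a special profile, the leading bids and the points $0,1$ are distinct multiples of $\kappa g=4r_0$. Covering the leading bids requires $m+1\ge2$ points of $(0,1)$, so special profiles have stage $H$.

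Start from a profile that is not special. By Proposition 2 the stage falls in every round, so no special profile occurs, and stage 0 is reached within $H$ rounds. The next profile is $\kappa v$. Its entries are below $g$, so Hold does not apply to it, and it is followed by $E(v)$. This takes at most $H+2$ rounds.

A profile $E(w)$ with $w\ne v$ is followed by one containing an objection. An objection is not a multiple of $\kappa g$, so that profile is not special. Finally, $\kappa w$ is followed by $E(w)$. Hence every play reaches the fixed point $E(v)$ within $H+4$ rounds. ∎

**Remark 2.** From the all-zero profile, which corresponds to the initial states of [2], Merge takes two rounds and does not overbid. Convergence from arbitrary states is what lets the auction recover after a bidder errs or her valuation changes.

## 5 Convergence without Overbidding

A meeting point may lie above a bidder's valuation, which exposes her to losses when her rivals move. We now avoid this by placing the bidders near their equilibrium bids one at a time, from the bottom.

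The obstacle is that several of the remaining bidders may want the lowest remaining slot and keep undercutting one another. We let them all drop to a common *parking* level. This level is low enough that every remaining bidder then wants to outbid the parked ones. It is also high enough that no bidder already placed wants to do so.

For $m=1$, truthful bidding is greedy and conservative, and converges in one round. We take this as Climb for $m=1$, and assume from now on that $m\ge2$, so $n\ge3$. Put
$$\tau=\frac{\mu^2g}{10},\qquad\eta=\frac{\mu\tau}{100n},$$
and assume that $\iota\le\mu g\eta/20$, that is, $N\iota\le\mu\eta/20$.

### 5.1 Bids that Encode Valuations

The intervals $[kg-\eta/4,\,kg]$, for integers $k$, are called *zones*. A bid in such a zone *encodes* $kg$. Any other bid $x$ encodes $((x/\iota)\bmod N)\,g$.

A subinterval of $[0,1]$ of length $\eta/2$ meets at most one zone, so it contains $N$ consecutive bids outside the zones. Therefore it contains a bid encoding any given valuation.

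The *high bid* $\hat b$ of a bidder with valuation $v$ is the largest bid in her window that is below $v$ and encodes $v$. If the window has no bid below $v$, we put $\hat b=v$.

**Lemma 2.** *The high bid exists, lies in the window and encodes $v$. With $s$ and $c$ as in Lemma 1, the following hold.*

1. *$c-\eta\le\hat b\le c$.*
2. *If $s\le m$, then $\hat b\ge q_s+\mu(v-q_s)-\eta$. If $s=m+1$, then $\hat b\ge v-\eta$.*
3. *If $q_m\ge v$, then $\hat b=v-\iota$.*
4. *In any state, at most two bidders have a high bid equal to their valuation.*

*Proof.* Suppose that the window has no bid below $v$. It is nonempty and $q_s<v$, so it contains $v$, and $\hat b=c=v$. Moreover $q_s=v-\iota$, so $U\le\iota$, and Lemma 1(1) gives $v-2\iota/\mu\le q_m<v$. For every bidder, $q_m$ is $b_{(m)}$ or $b_{(m+1)}$. Since valuations differ by at least $g$, this proves (4).

Otherwise, let $y$ be the largest bid in the window below $v$. Then $c-\iota\le y\le c$. We show that $\hat b$ exists and that $\hat b\ge y-\eta/2$.

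If $y\ge v-\eta/4$, then $\hat b=y$. If not, Lemma 1(2) shows that $s\le m$ and that the interval $[q_s+\iota,\,y]$ has length at least $\mu(v-y)-3\iota$. All bids in this interval lie in the window. There are two cases.

- If $v-y\le g/2$, the length is at least $\mu\eta/4-3\iota\ge N\iota$. The $N$ consecutive bids ending at $y$ avoid the zones, so one of them encodes $v$.
- If $v-y>g/2$, the length exceeds $\eta/2$, and $[y-\eta/2,\,y]$ contains a bid encoding $v$.

Thus $c-\iota-\eta/2\le\hat b\le c$ in all cases. This gives (1) and, with Lemma 1(2), also (2). For (3), the target is $m+1$, and $v-\iota$ lies in the window and encodes $v$. ∎

### 5.2 The Strategy Climb

Suppose that the entries of $b$ encode a profile $w\in\mathcal V$, and number the bidders so that $w_1>\dots>w_n$. Let $\tilde e_j$ be the largest bid below $e_j$ that encodes $w_j$, and write $\tilde E(w)=(\tilde e_j)_j$. Then $e_j-\eta\le\tilde e_j<e_j$, and $\tilde e_j=w_j-\iota$ for $j>m$.

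Define thresholds $t_m=w_{m+1}+\tau$ and $t_f=w_{f+1}-\tau$ for $0\le f<m$. They decrease as $f$ increases. For $1\le d\le f\le m$, define the parking level
$$L_{f,d}=w_{f+1}-\frac{u_{f+1}}{\theta_{f-d+1}}.$$
By (2), $u_{f+1}=\theta_f(w_{f+1}-e_{f+1})$. Also $u_{m+1}=0$, and $u_{f+1}\ge\mu g\ge2\tau$ for $f<m$. Hence
$$e_{f+1}\le L_{f,d}\le w_{f+1}-u_{f+1}\le t_f-\tau.\tag{4}$$

**Definition 2.** Let $0\le d\le f\le m$. The profile $b$ has *type* $(f,d)$ if $b_j=\tilde e_j$ for all $j>f$, and one of the following holds:

- $d=0$, and bidders $1,\dots,f$ bid at least $t_f$;
- $d\ge1$, exactly $d$ of the bidders $1,\dots,f$ bid in $[L_{f,d},L_{f,d}+\eta]$, and the others among them bid at least $t_f+\eta$.

We call bidders $j>f$ *settled*, bidders $1,\dots,f$ *active*, and the $d$ distinguished active bidders *parked*. By (4), $b$ and $f$ determine $d$. If $b$ has several types, we use the one with the least $f$. The profiles of type $(0,0)$ are exactly the profiles $\tilde E(w)$.

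Let $\Lambda$ be the lowest bid of an unparked active bidder, or $1$ if there is none. The *plan* for a profile of type $(f,d)$ is computed from $b$ and $w$ as follows. Settled bidders repeat their bids, except in Finish.

> - **Finish** ($f=0$). Every bidder $j$ bids $e_j$.
> - **Lift** ($d\ge1$). All active bidders make their high bids.
> - **Settle** ($f\ge1$, $d=0$, $\Lambda\ge w_f-\tau/2$). Bidder $f$ bids $\tilde e_f$. The other active bidders make their high bids.
> - **Park** ($f\ge1$, $d=0$, $\Lambda<w_f-\tau/2$). Let $D$ be the set of active bidders with target $f$. Each $i\in D$ makes the least bid that is at least $L_{f,|D|}$ and encodes $w_i$. The other active bidders make their high bids.

Under Climb, bidder $a$ follows the first applicable rule below.

> 1. **Hold**, as in Section 3.
> 2. If $b$ encodes some $w\in\mathcal V$ with $w_a=v_a$, and $b$ has a type, play $a$'s part of the plan.
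> 3. Otherwise, make the high bid.

### 5.3 Convergence of Climb

**Proposition 3.** *Let $b$ encode $w$ and have type $(f,d)$, and evaluate utilities under $w$.*

1. *For each settled bidder $j$, the bid $\tilde e_j$ is a best response.*
2. *Let $i$ be active, with $d'$ parked rivals. Her target $s$ is at most $f-d'$, and $U\ge\mu g$. In particular, $q_{s-1}$ is either $1$ or the bid of an unparked active bidder.*

*Proof.* By (4), the active bidders occupy the first $f$ ranks. Since $e_{j+1}<\tilde e_j<e_j$ for $j<n$, each settled bidder $j$ has rank $j$.

(1) By repeating her bid, $j$ obtains at least $u_j\ge0$. Consider another slot $s$.

- If $f<s<j$, its price is $\tilde e_s>e_{s+1}$, so it yields at most $\pi_j(s)\le u_j$.
- If $s>j$, its price is $\tilde e_{s+1}$, so it yields at most $\pi_j(s)+\eta\le u_j$, by (3).
- If $s\le f$, then $\theta_s(w_{f+1}-q_s)\le u_{f+1}$. For $s\le f-d$, this follows from $q_s\ge t_f$ and (4). For $s>f-d$, it follows from $q_s\ge L_{f,d}$ and $\theta_s\le\theta_{f-d+1}$. So the slot yields at most $u_{f+1}-\theta_f(w_{f+1}-w_j)=\pi_j(f)\le u_j$.

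(2) By (4), any bid strictly between $t_f-\tau+\eta$ and $t_f$ gives $i$ slot $f-d'$. Every position $s\ge f$ yields at most $\pi_i(s)+\eta$. For $s>f$, this is less than $\pi_i(f)$ by (3). Also $\pi_i(f)\ge\mu g$. If $d'=0$, slot $f$ yields at least $\pi_i(f)$, and we are done.

Let $d'\ge1$, and put $A=\theta_{f-d'}(w_i-L_{f,d})$. Slot $f-d'$ yields at least $A-\eta$. Since $d'\ge d-1$ and $w_i-w_{f+1}\ge g$,
$$A\ \ge\ \theta_{f-d'}(w_i-w_{f+1})+u_{f+1}\ \ge\ \pi_i(f)+\mu g.$$
So every position $s\ge f$ yields at most $A-\mu g+\eta$. A slot $s$ with $f-d'<s<f$ costs at least $L_{f,d}$, and yields at most $A-\mu g$ because $w_i-L_{f,d}\ge g$. As $2\eta<\mu g$, all these positions are worse than slot $f-d'$, and $U\ge A-\eta\ge\mu g$. ∎

**Proposition 4.** *Under the valuations $w$, every bid of the plan is a best response and is at most the bidder's valuation. If all bidders follow the plan, then:*

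1. *Settle leads to a profile of type $(f-1,0)$;*
2. *Park leads to a profile of type $(f,|D|)$, in which the unparked active bids are at least $\Lambda+10\tau-\eta$;*
3. *Lift leads to a profile of type $(f,0)$, in which the active bids are at least $\min(w_f,\Lambda)-\eta$.*

*The new profile may also have a type with a smaller first component.*

*Proof.* Repeated bids are covered by Proposition 3(1), and high bids by Lemma 2. In Finish, $e_j$ gives the same position as $\tilde e_j$. In the other three cases, all new bids encode $w$.

By Proposition 3(2) and Lemma 2(1), the high bid of an active bidder $i$ is at least $\min(w_i,\Lambda)-\eta$. In Lift this is at least $t_f$, which proves (3).

In Settle, slots $s<f$ yield at most $\tau/2<\mu g$ to bidder $f$, so her target is $f$. The bid $\tilde e_f$ wins this slot: it exceeds $\tilde e_{f+1}$, and for $f\ge2$ we have $\tilde e_f<w_f-g<\Lambda$. The other active bidders bid at least $w_f-\tau/2-\eta\ge t_{f-1}$. This proves (1).

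In Park, the bid of $i\in D$ lies in $[L_{f,|D|},L_{f,|D|}+\eta]$. By (4) it is above $\tilde e_{f+1}$ and below $t_f$, so it wins slot $f$ against the current bids. It is also below $w_i$. An active bidder $i\notin D$ has a target $s<f$, so $q_s\ge\Lambda$ and $w_i-q_s\ge U\ge\mu g$. By Lemma 2(2), she bids at least $\Lambda+10\tau-\eta\ge t_f+\eta$. This proves (2). ∎

**Theorem 2.** *In the auction of Section 2, suppose that $\iota$ divides $g$ and $\iota\le\mu g\eta/20$. Then Climb is a profile of memoryless, greedy and conservative natural strategies that converges in $14n$ rounds.*

*Proof.* A bidder follows the plan only if $w_a=v_a$. So Climb is greedy and conservative by Proposition 4, Lemma 2 and the properties of Hold. We bound the convergence time in four steps.

*Step 1: the bids come to encode the true valuations.* Call a profile *honest* if every $b_a$ encodes $v_a$ and is at most $v_a$, and the profile is not of the form $E(w)$.

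A round in which nobody applies Hold or Finish produces an honest profile. Indeed, each new bid encodes the bidder's own valuation. Such a bid is a multiple of $g$ only if it equals the valuation, which only high bids can do. By Lemma 2(4), this happens for at most two of the $n\ge3$ bidders.

So every profile not of the form $E(w)$ or $\tilde E(w)$ has an honest successor. The successor of $E(w)$, for $w\ne v$, contains an objection, so it has neither form. The successor of $\tilde E(w)$ is honest if nobody applies Finish. Otherwise it contains a multiple of $g$, so it is not of the form $\tilde E(w')$.

Within three rounds, we therefore reach $E(v)$ or an honest profile. In the latter case, restart the clock there and number the bidders so that $v_1>\dots>v_n$. The profiles remain honest until Finish produces $E(v)$. By Proposition 4, once a profile has a type, so do all later ones before $E(v)$, and $f$ never increases.

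We consider only the first $20n$ rounds, stopping if $E(v)$ is reached. We show that at most $12n+1$ rounds are played, so that $E(v)$ is indeed reached.

*Step 2: the relevant bids stay near a small set.* Let $Z$ consist of the valuations and the bids at time 0, so $|Z|\le2n$. In a profile without a type, call all bids *free*. In a profile with a type, the free bids are those of the unparked active bidders.

Every free bid at time $t+1$ was made as a high bid. Indeed, settled bidders remain settled, and a parking bid is below $t_{f'}$ for all $f'\le f$. By Lemma 2(1) and Proposition 3(2), a high bid lies at most $\eta$ below a valuation or a free bid of time $t$.

By induction, each free bid in the rounds considered lies in $[z-\mu\tau/5,\,z]$ for some $z\in Z$, because $20n\eta=\mu\tau/5$. Call such a $z$ an *anchor* of the bid. Two free bids that differ by more than $\mu\tau/5$ cannot share an anchor.

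*Step 3: there are at most $2n+2$ rounds without a type.* In such a round, everyone makes her high bid. Let $P=b_{(m+1)}$. Honesty gives $P\le v_{m+1}$, and $q_m\ge P$ for every bidder. By Lemma 2(2), each bidder $i\le m+1$ bids at least
$$P+\mu(v_i-P)-\eta.\tag{5}$$
While $P<v_{m+1}-\tau$, it therefore grows by at least $\mu\tau-\eta$ per round. Its successive values have different anchors, so there are at most $2n$ such rounds.

Once $P\ge v_{m+1}-\tau$, bound (5) preserves this inequality and makes bidders $1,\dots,m$ bid at least $t_m$. If the resulting profile still has no type, they do so again in the next round. In that round each $j>m$ has $q_m>v_j$, and bids $v_j-\iota=\tilde e_j$ by Lemma 2(3). The result has type $(m,0)$.

*Step 4: there are at most $8n+2m+1$ rounds with a type.* There are at most $m$ Settle rounds and one Finish round.

Consider two successive Park rounds with the same $f$. At most one round, a Lift, separates them. By Proposition 4, their values $\Lambda$ and $\Lambda'$ satisfy
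$$\Lambda'\ge\min(v_f,\ \Lambda+10\tau-\eta)-\eta\ge\Lambda+\tau/4.$$
So the values of $\Lambda$ in the Park rounds with a given $f$ have different anchors. These anchors lie in $[t_f,v_f)$, because $t_f\le\Lambda<v_f-\tau/2$. No point lies in more than two of the intervals $[t_f,v_f)$, so there are at most $4n$ Park rounds.

A Lift round either directly follows a Park round or is the first round with its value of $f$. Hence there are at most $4n+m$ Lift rounds.

Steps 3 and 4 give at most $10n+2m+3\le12n+1$ rounds. With Step 1, the total is at most $12n+4\le14n$. ∎

**Remark 3.** In both theorems, an increment of polynomial bit length suffices. Some condition on the increment is unavoidable, since the VCG prices must be available as bids. Our conditions are stronger than this, and we have not optimized them.

## 6 A Lower Bound for Greedy Strategies

Without greed, four rounds suffice on the grid of Section 4: apply Hold and Decode where possible, and bid $\kappa v_a$ otherwise. We now show that greed forces a logarithmic delay, whatever the bidders know or remember.

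In the auction below, after $t$ rounds bidder $i$ must bid roughly the $(t+1)$-th root of her valuation, measured in suitable units. Her freedom within the window creates an error in the exponent. This error only about doubles in each round, so it takes about $\log_2m$ rounds to matter.

**Theorem 3.** *Let $m\ge2$, $n=m+1$ and $\theta_s=1-2^{s-m-1}$. Let the valuations be $2^{i-m-1}$ for $i=0,\dots,m$, and let $\iota$ divide $2^{-m-1}$. Start from truthful bids, and suppose that in every round each bidder plays some best response to the previous bids. Then the price of slot 1 exceeds its VCG price at every time*
$$t\le\log_2m-3\log_2\log_2m-4.$$

*Proof.* Put $\lambda=\log_2m$ and $T=\lfloor\lambda-3\log_2\lambda-4\rfloor$. We may assume that $T\ge0$. Then $\lambda\ge4$, $T+2\le\lambda$ and $16\cdot2^T\lambda^3\le m$.

Measure money in units of $2^{-m-1}$. Bidder $i$ then has valuation $2^i$, the increment is at most $1$, and the largest bid allowed is $2^{m+1}$. Call $j=m+1-s$ the *height* of position $s$. Its click-through rate is $1-2^{-j}$. The VCG payment for slot 1 is $\sum_{k=0}^{m-1}2^{-k-1}2^k=m/2$, so its VCG price per click is at most $m$.

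Write $\ell(x)=\log_2\max(x,1)$. We claim that at each time $t\le T$, all bids are at most $2^m$, and there are $\alpha,\beta\ge0$ such that
$$\alpha+\beta+10\le10(t+1)2^t,\qquad\frac{i}{t+1}-\alpha\le\ell(b_i)\le\frac{i}{t+1}+\beta\quad\text{for all }i.\tag{6}$$
At time 0, take $\alpha=\beta=0$.

Assume the claim at time $t<T$. Fix a bidder $i$, and put $\gamma=1/(t+1)$ and $y=i/(t+2)$, so that $\gamma(i-y)=y$. Let $\rho_1\le\dots\le\rho_m$ be her rivals' bids. By (6),
$$\gamma(j-1)-\alpha\le\ell(\rho_j)\le\gamma j+\beta.\tag{7}$$
Define her *loss* as $2^i$ minus her utility. It equals $2^{i-j}+(1-2^{-j})\rho_j$ at height $j\ge1$, and $2^i$ at height 0.

Let $k=\lfloor i-y\rfloor+1$, which lies in $\{1,\dots,m\}$. Bidding one increment above $\rho_k$ gives height at least $k$ at price at most $\rho_k+1$. By (7), the resulting loss is at most
$$2^y+2^{y+1+\beta}+1\le2^{y+\beta+2}.$$

Let $j$ be the height given by the best response $b_i'$ that she actually plays. Its loss obeys the same bound. So $2^{i-j}\le2^{y+\beta+2}$, and $\rho_j\le2^{y+\beta+3}$ if $j\ge1$. With (7), we obtain
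$$j\ge i-y-\beta-2,\qquad\gamma(j-1)\le y+\alpha+\beta+3,\tag{8}$$
where the second inequality is trivial for $j=0$. That inequality implies
$$j<m-\frac{m}{t+2}+(t+1)(\alpha+\beta+10)\le m,$$
because $10(t+1)^2(t+2)2^t\le m$. Therefore $b_i'\le\rho_{j+1}\le2^m$. Also $b_i'\ge\rho_j$ if $j\ge1$. Now (7) and (8) give, also for $j=0$,
$$\ell(b_i')\le\gamma(j+1)+\beta\le y+(\alpha+2\beta+5),$$
$$\ell(b_i')\ge\gamma(j-1)-\alpha\ge y-(\alpha+\gamma\beta+3).$$
Take $\alpha'=\alpha+\gamma\beta+3$ and $\beta'=\alpha+2\beta+5$. Then
$$\alpha'+\beta'+10\le2(1+\gamma)(\alpha+\beta+10)\le10(t+2)2^{t+1},$$
which proves the claim.

At any time $t\le T$, the price $p$ of slot 1 is at least $\min(b_m,b_{m-1})$. By (6),
$$\ell(p)\ge\frac{m-1}{\lambda}-\frac{m}{\lambda^2}\ge\frac{m}{2\lambda}>\lambda.$$
Hence $p>m$, so $p$ exceeds the VCG price. ∎

**Corollary 1.** *For $m\ge2$, let $T^*(m)$ be the least $T$ such that every $m$-slot auction satisfying the hypotheses of Theorem 1 has a greedy strategy profile that converges in $T$ rounds. Then*
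$$\log_2m-3\log_2\log_2m-4\ <\ T^*(m)\ \le\ \lceil\log_2(m+1)\rceil+6.$$
*These bounds hold for memoryless natural strategies, for natural strategies with recall, and for arbitrary strategies with perfect recall and perfect information.*

*Proof.* Theorem 1 gives the upper bound for the smallest of the three classes. Theorem 3, with an increment that also satisfies Theorem 1, gives the lower bound for the largest. ∎

## 7 Conclusion

We have shown that, with public bids and a suitably fine increment, bidders in a repeated keyword auction can best-respond in every round and still reach the VCG outcome from every state. They need neither recall nor overbidding to do so. When overbidding is permitted, the optimal worst-case time is $\log_2m$ up to an additive $O(\log\log m)$, so recall can save at most that additive term.

Several questions remain open. For conservative bidders with $n=m+1$, our bounds are logarithmic from below and linear from above. Our strategies read small differences between public bids, and we do not know what is possible on the coarsest grid containing the equilibrium, or when only prices are observed. Finally, greed is a guarantee for one round at a time. We do not claim that Merge or Climb is an equilibrium of the repeated game, and it would be interesting to combine their convergence with the incentive guarantees of [12].
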